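\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\hE}{\hat{\mathbb E}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bf Minimax rates of nonparametric drift estimation for stochastic
differential equations under distribution uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a periodic $\beta$-H\"older drift, $\beta\ge1$, from
high-frequency data on $[0,T]$, for a stochastic differential equation in
dimension $d\ge2$ with additive nondegenerate $G$-Brownian noise. We prove
that the minimax rate at a point is $T^{-\beta/(2\beta+D)}$, where $D-2$ is
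the scaling exponent of a fundamental solution associated with $G$. The
number $D$ exceeds $d$ unless all admissible covariance matrices are
proportional. If the covariance ranges over all matrices between
$\underline\sigma^2I$ and $\bar\sigma^2I$, with $\underline\sigma<\bar\sigma$,
then $D=1+(d-1)\bar\sigma^2/\underline\sigma^2$. In this case we show that the
sup-norm rate equals the pointwise rate, without the usual logarithm, and we
find the exact threshold $p_*$ below which the classical $L^p$ rate holds and
above which it fails. In the plane we obtain the rate for every
$p\in[1,\infty]$ other than $p_*$. One local least squares estimator attains
these rates. Stationarity and ergodicity are not assumed.

\medskip\noindent
{\small\bf Key words:} $G$-Brownian motion; sublinear expectation; local least
squares estimator; minimax rate; effective dimension; occupation measure.

\medskip\noindent
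{\small\bf MR Subject Classification:} 62M05, 62G20, 60G65, 35J60.
\end{abstract}

\section{Introduction}

When the noise of an ergodic diffusion in dimension $d$ has a fixed smooth
covariance, the precision with which its drift can be estimated is well
understood. Over a time span $T$, a drift of smoothness $\beta$ is recovered
at the rate $T^{-\beta/(2\beta+d)}$ at a point or in $L^2$, and at the rate
$(\log T/T)^{\beta/(2\beta+d)}$ in sup norm. These are the regression rates of
Stone \cite{St}; see Strauch \cite{Str}, Nickl and Ray \cite{NR}, and
Aeckerle-Willems and Strauch \cite{AS}. The covariance affects only the
constants.

Under distribution uncertainty, the covariance is an arbitrary adapted process
with values in a known set $\Sigma$. Peng's $G$-Brownian motion \cite{Pe}
describes such noise, and the sublinear expectation of a loss is the
worst-case risk. Jin and Peng \cite{JP} and Sun and Ji \cite{SJ} studied
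estimation in this framework. Hu et al.\ \cite{HLWZ} and Zhao and Zhao
\cite{ZZ} studied the long-time behaviour of stochastic differential equations
driven by $G$-Brownian motion ($G$-SDEs). Drift estimation for $G$-SDEs was
introduced by Fei and Fei \cite{FF}, who treated the consistency of least
squares for a scalar parameter in dimension one. They assume stationarity and
ergodicity, their criterion contains the volatility, and they give no rate.

We ask how much precision distribution uncertainty costs when the whole drift
is unknown. The noise level stays between two positive constants, so one might
expect to lose only a constant. However, the covariance also determines where
the process spends its time. In dimension $d\ge2$ it can keep the process away
from the places where information is needed, and this changes the rate.

We work with additive nondegenerate noise, a periodic drift, $\beta\ge1$,
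$d\ge2$, and the sampling scheme of \cite{FF}. We leave out their
$d\langle B\rangle$ term. Our contributions are the following.
\begin{enumerate}
\item For every compact convex set $\Sigma$ of positive definite matrices, the
pointwise minimax rate is $T^{-\beta/(2\beta+D)}$ for an effective dimension
$D\ge d$. Two nonproportional matrices in $\Sigma$ are enough to make $D>d$.
\item Let $\Sigma=\{a:\underline\sigma^2I\le a\le\bar\sigma^2I\}$ with
$K=\bar\sigma^2/\underline\sigma^2>1$. Then $D=1+(d-1)K$, and the $L^p$ rate
is $T^{-(\beta+d/p)/(2\beta+D)}$ for all large $p$, including $p=\infty$. In
particular the sup-norm logarithm disappears.
\item For the same $\Sigma$, the classical $L^p$ rate holds for $1\le p<p_*$
and fails by a power of $T$ for $p>p_*$, where $p_*$ is explicit. If $d=2$, or
if $d=3$ and $K\le4$, the rate in item 2 holds for all $p\ge1$ above $p_*$.
\end{enumerate}
We know of no earlier nonparametric minimax rates for $G$-SDEs.

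The closest statistical result is due to Ga\"{\i}ffas \cite{Ga}, who found
pointwise regression rates for a given design density that degenerates at a
point. In our problem the design is generated by the equation, it can react to
the noise, and its worst degeneracy has to be found. On the analytic side, $D$
comes from the fundamental solutions of Armstrong, Sirakov and Smart
\cite{ASS1}. Doubling and power lower bounds for Green measures, with
unspecified exponents, go back to Bauman \cite{Ba} and Fabes and Stroock
\cite{FS}. The exponent behind $p_*$ belongs to the $W^{2,\eps}$ theory of Lin
\cite{Li}, developed by Armstrong, Silvestre and Smart \cite{ASS2} and Mooney
\cite{Mo}. Nascimento and Teixeira \cite{NT} found the sharp exponent of that
theory in the plane and in a three-dimensional regime. We use its contact-set
method, and the laminate method as in \cite{CFM}, and claim neither as new. We
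prove the forms we need, which involve a drift and a finite resolution.

Item 2 needs two further ideas. The first is an inequality which shows that
the volatility cannot avoid many points as effectively as it avoids one (Lemma
\ref{Lmany}). The second is to use fresh data at each bandwidth, so that the
volatility cannot exploit noise which the estimator has already recorded.

Section 2 contains preliminaries. Section 3 defines the estimator and proves
the main theorems from lemmas that are established in Section 4. Section 5
gives an example and Section 6 concludes.

\section{Preliminaries on sublinear expectation}

Let $d\ge2$, $\lambda=\underline\sigma^2>0$, $\Lambda=\bar\sigma^2$ and
$K=\Lambda/\lambda$. Let $\Sigma$ be a nonempty compact convex set of
symmetric $d\times d$ matrices $a$ with $\lambda I\le a\le\Lambda I$. We speak
of the \emph{interval case} when $K>1$ and $\Sigma$ contains all such
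matrices. Write $a:H=\operatorname{tr}(aH)$ and
\[
G(H)=\tfrac12\max_{a\in\Sigma}a:H,\qquad
F(H)=-G(-H)=\tfrac12\min_{a\in\Sigma}a:H .
\]
In the interval case,
$2F(H)=\lambda\operatorname{tr}H^+-\Lambda\operatorname{tr}H^-$.

\begin{definition}
Let $B$ be the canonical process on $C([0,\infty);\R^d)$, with filtration
$(\mathcal F_t)$. Let $\mathcal P$ be the set of laws under which $B$ is a
martingale, $B_0=0$, and $d\langle B\rangle_t=a_t\,dt$ with $a_t\in\Sigma$.
Put
\[
\hE[\xi]=\sup_{P\in\mathcal P}E_P[\xi],\qquad
\mathbb V(A)=\sup_{P\in\mathcal P}P(A).
\]
A property holds quasi surely (q.s.) if it holds outside a set of capacity
$\mathbb V$ zero.
\end{definition}

This is the usual representation of $G$-expectation, and $B$ is a $G$-Brownian
motion \cite{Pe,DNS}. For $P\in\mathcal P$, the conditional law of
$B_{t+\cdot}-B_t$ given $\mathcal F_t$ belongs to $\mathcal P$ almost surely.
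We shall use the exponential inequality for a continuous martingale with
$M_0=0$:
\begin{equation}\label{exp}
P\Big\{\sup_t\big(M_t-\tfrac\alpha2\langle M\rangle_t\big)\ge\gamma\Big\}
\le e^{-\alpha\gamma},\qquad \alpha,\gamma>0.
\end{equation}

By \cite[Theorem 3]{ASS1}, there is a unique $\alpha>-1$ for which the
equation $F(\nabla^2\Phi)=0$ has a solution in $\R^d\setminus\{0\}$ of the
following form. If $\alpha\ne0$, then $\Phi(tx)=t^{-\alpha}\Phi(x)$ and
$\alpha\Phi>0$. If $\alpha=0$, then $\Phi(tx)=\Phi(x)-\log t$. Since $F$ is
concave, $\Phi$ is $C^2$ by the Evans--Krylov theorem \cite{CC}.

\begin{definition}
The effective dimension of $\Sigma$ is $D=\alpha+2$.
\end{definition}

Write $\Phi=g_0(\rho)$, where $g_0(s)=s^{-\alpha}/\alpha$, or
$g_0(s)=-\log s$ if $\alpha=0$. Then $\rho$ is positive and homogeneous of
degree one. For $x\ne0$ put
\[
q(a,x)=\nabla\rho^\top a\nabla\rho,\qquad
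\delta(a,x)=(D-1)q(a,x)-\rho\,a:\nabla^2\rho .
\]
Since $x\cdot\nabla\rho=\rho$, the function $q$ lies between two positive
constants. For $g\in C^2$,
\begin{equation}\label{radial}
a:\nabla^2[g(\rho)]=\Big(g''+\frac{D-1}{\rho}g'\Big)q-\frac{g'}{\rho}\,\delta .
\end{equation}
The choice $g=g_0$ shows that $\min_{a\in\Sigma}\delta(a,x)=0$ for every
$x\neq0$.

\begin{lemma}\label{LD}
We have $D\ge d$, with equality if and only if all matrices in $\Sigma$ are
proportional. In the interval case $D=1+(d-1)K$, we may take $\rho(x)=|x|$,
and
\begin{equation}\label{angle}
\delta(a,x)+\delta(a,x')\ge(\Lambda-\lambda)\sin^2\angle(x,x'),
\qquad a\in\Sigma .
\end{equation}
\end{lemma}

\begin{proof}
Fix $a\in\Sigma$. Let $\rho_a=c|a^{-1/2}x|$, with $c$ chosen so that
$\rho_a\le\rho$ with equality at some $x\ne0$. At that point the gradients
agree, and
\[
(d-1)q=\rho_a\,a:\nabla^2\rho_a\le\rho\,a:\nabla^2\rho\le(D-1)q .
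\]
Hence $D\ge d$. If $D=d$, then $u=g_0(\rho)-g_0(\rho_a)$ satisfies
$a:\nabla^2u\ge0$ and attains its maximum $0$. The strong maximum principle
gives $\rho=\rho_a$. This holds for every $a$, so the matrices are
proportional. Conversely, if they are proportional, their common linear
fundamental solution has $\alpha=d-2$.

In the interval case, compute $\delta$ with $\rho=|x|$ and $D=1+(d-1)K$. Put
$e=x/|x|$ and $A=(a-\lambda I)/(\Lambda-\lambda)$. Since $0\le A^2\le A\le I$,
\[
\frac{\delta(a,x)}{\Lambda-\lambda}
=(d-1)K\,e^\top Ae+(I-A):(I-ee^\top)\ge|A-(I-ee^\top)|^2
\]
in the Hilbert--Schmidt norm. The left side vanishes at $A=I-ee^\top$, which
identifies $\rho$ and $D$. Finally, \eqref{angle} follows from
$|ee^\top-e'e'^\top|^2=2\sin^2\angle(e,e')$.
\end{proof}

In the interval case we need a second exponent. For $1\le m\le d-1$ and
$0<\gamma<1$ put
\[
\kappa_m=\frac{mK}{d-m},\qquad
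\Pi_m(s)=\Big(1-\frac1s\Big)_+^m\Big(1+\frac{\kappa_m}s\Big)^{d-m},
\]
\begin{equation}\label{Jm}
\mathcal J_m(\gamma)=\int_0^\infty(\Pi_m(s)-1)s^{\gamma-1}ds
=\sum_{j=0}^{d-m}\binom{d-m}{j}
\frac{m!\,\kappa_m^j}{\prod_{i=0}^m(i+j-\gamma)} .
\end{equation}

\begin{lemma}\label{Leps}
For some $s_m>1$, the function $\Pi_m-1$ is negative on $(0,s_m)$ and positive
on $(s_m,\infty)$. The function $\mathcal J_m$ has a unique zero
$\eps_m\in(0,1)$, at which it passes from negative to positive. The number
\[
\eps=\min_{1\le m\le d-1}\eps_m
\]
satisfies $\eps\le d/D$. Equality holds if and only if $d=2$, or $d=3$ and
$K\le4$.
\end{lemma}

\begin{proof}
The function $u\mapsto\log\Pi_m(1/u)$ is strictly concave on $[0,1)$. It
starts at $0$ with slope $m(K-1)>0$ and tends to $-\infty$. This gives $s_m$.
Consequently $s_m^{-\gamma}\mathcal J_m(\gamma)$ is strictly increasing, and
its limits at $0$ and $1$ are $-\infty$ and $+\infty$.

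Formula \eqref{Jm} gives $\eps_{d-1}=d/D$. For $d\ge3$, $\gamma=d/D$ and
$\kappa=\kappa_{d-2}$, it shows that $\mathcal J_{d-2}(\gamma)$ is a negative
multiple of
\[
1-\frac{2\kappa\gamma}{d-1-\gamma}
-\frac{\kappa^2\gamma(1-\gamma)}{(d-1-\gamma)(d-\gamma)}
=\frac{(K-1)\big(1-(d-2)^2K/4\big)}{(d-1)^2K-1}.
\]
Thus $\eps_{d-2}\ge d/D$ exactly when $(d-2)^2K\le4$. As $K>1$, the last claim
follows.
\end{proof}

\section{Minimax rates of the local least squares estimator}

Consider the $G$-SDE
\begin{equation}\label{SDE}
dX_t=b(X_t)\,dt+dB_t,\qquad X_0=x_0\in\R^d .
\end{equation}

\begin{assumption}\label{A}
{\rm(A1)} For given $\beta\ge1$ and $L>0$, the drift belongs to the class
$\mathcal H$ of $\mathbb Z^d$-periodic maps $\R^d\to\R^d$ whose derivatives of
orders $0,\dots,l=\lceil\beta\rceil-1$ are bounded by $L$, and whose
derivatives of order $l$ are $(\beta-l)$-H\"older with constant $L$.

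{\rm(A2)} We observe $X$ at the times $t_i=ih$, $0\le i\le n$, where $h=T/n$
and $T=\Delta\sqrt n$ for a fixed $\Delta>0$.
\end{assumption}

The drift is Lipschitz, so \eqref{SDE} is solved path by path. Let
$\|\cdot\|_p$ be the norm of $L^p(\TT^d)$, where $\TT^d=\R^d/\mathbb Z^d$ and
always $1\le p\le\infty$. The minimax risks are
\[
\mathcal R_n(y)=\inf_{\tilde b}\sup_{b\in\mathcal H}\hE|\tilde b(y)-b(y)|,
\qquad
\mathcal R_{n,p}=\inf_{\tilde b}\sup_{b\in\mathcal H}\hE\|\tilde b-b\|_p ,
\]
with the infima taken over all estimators. Throughout, $n$ is large. Positive
constants $c,C$, and those implicit in $\asymp$, may depend on
$d,\Sigma,\beta,L,\Delta$ and on fixed exponents such as $p$. They do not
depend on $n,b,P,x_0,y$.

We now define the estimator. Let $r_0$ be the power of $2$ with
$r_0\le T^{-1/(2\beta+d)}<2r_0$, and put $r_j=2^jr_0$. Let $J$ be the first
index with $Tr_J^{2\beta+D}\ge A_0$, where $A_0>1$ is a constant fixed in
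Lemma \ref{Lpoor}. Thus $r_J\asymp T^{-1/(2\beta+D)}$. Starting at time $0$,
take consecutive time intervals $\mathcal I_0,\dots,\mathcal I_J$ of lengths
\[
T_j=h\Big\lfloor\frac{n}{4(1+\min(j,J-j))^2}\Big\rfloor .
\]
Their total length is less than $T$.

At stage $j$, divide $[0,1)^d$ into cubes $Q$ of side $r_j$, and divide each
cube into $k_0^d$ equal cubic cells $\Gamma$. The integer $k_0=k_0(d,l)$ is so
large that every real polynomial $\pi$ of degree at most $l$ oscillates by at
most $\frac12\sup_Q|\pi|$ on each cell. Let $Y_i\in[0,1)^d$ be $X_{t_i}$
modulo $\mathbb Z^d$, and put
\[
\mathcal D(\Gamma)=\{i:[t_{i-1},t_i]\subset\mathcal I_j,\ Y_{i-1}\in\Gamma\},
\qquad \tau(\Gamma)=h\,\#\mathcal D(\Gamma).
\]
Call a cell \emph{poor} if $\tau(\Gamma)<r_j^{-2\beta}$, and let $N_j$ be the
number of poor cells at stage $j$. Call a cube \emph{admissible} if none of
its cells is poor. For an admissible $Q$, let $\hat\pi_Q$ minimize
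\begin{equation}\label{LS}
\sum_{\Gamma\subset Q}\frac{h}{\tau(\Gamma)}\sum_{i\in\mathcal D(\Gamma)}
\Big|\frac{X_{t_i}-X_{t_{i-1}}}{h}-\pi(Y_{i-1})\Big|^2
\end{equation}
over $\R^d$-valued polynomials $\pi$ of degree at most $l$.

For $x\in[0,1)^d$, take the first stage at which the cube $Q$ containing $x$
is admissible. Let $\hat b_n(x)$ be the projection of $\hat\pi_Q(x)$ on the
ball $\{|z|\le L\}$. If there is no such stage, put $\hat b_n(x)=0$. Extend
$\hat b_n$ periodically. This estimator uses $\beta,L,\Sigma$ and the data,
but not the process $a_t$.

\begin{theorem}\label{T1}
Let Assumption \ref{A} hold. For every $\Sigma$ as in Section 2 and every $y$,
\[
\mathcal R_n(y)\asymp T^{-\beta/(2\beta+D)},
\]
and $\hat b_n$ attains this rate. It is the classical rate if and only if all
matrices in $\Sigma$ are proportional. Moreover,
$T^\gamma\|\hat b_n-b\|_\infty\to0$ q.s.\ for every
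$\gamma<\beta/(2\beta+D)$.
\end{theorem}

\begin{theorem}\label{T2}
Let Assumption \ref{A} hold in the interval case, so that $D=1+(d-1)K$. There
is $p^*<\infty$ such that
\[
\mathcal R_{n,p}\asymp T^{-(\beta+d/p)/(2\beta+D)}\qquad(p^*<p\le\infty),
\]
and $\hat b_n$ attains these rates. In particular,
$\mathcal R_{n,\infty}\asymp\mathcal R_n(y)$.
\end{theorem}

\begin{theorem}\label{T3}
Let Assumption \ref{A} hold in the interval case, and put
\[
p_*=\Big(2+\frac d\beta\Big)\frac{\eps}{1-\eps}.
\]
{\rm(i)} If $p<p_*$, then $\mathcal R_{n,p}\asymp T^{-\beta/(2\beta+d)}$, and
$\hat b_n$ attains this rate.

\noindent{\rm(ii)} If $p>p_*$, then
$\mathcal R_{n,p}\ge cT^{-\beta/(2\beta+d)+\eta}$ for some $\eta>0$.

\noindent{\rm(iii)} If $d=2$, or if $d=3$ and $K\le4$, then Theorem \ref{T2}
holds with
\[
p^*=p_*=\frac{d(2\beta+d)}{\beta(d-1)(K-1)} .
\]
\end{theorem}

The lower bounds remain valid if the whole path on $[0,T]$ is observed. The
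proofs use the lemmas of Section 4. We call a quantity \emph{negligible} if it
is $O(T^{-\gamma})$ for every $\gamma$.

\begin{proof}[Proof of Theorem \ref{T1}]
Fix $P\in\mathcal P$. By Lemmas \ref{Lpoor} and \ref{Lfit}, outside an event
of negligible capacity, all cubes of stage $J$ are admissible, and every
admissible cube of stage $j$ satisfies
\begin{equation}\label{fit}
\sup_Q|\hat\pi_Q-b|\le Cr_j^\beta(1+\xi_Q).
\end{equation}
Here each moment of $\xi_Q$, conditional on the past at the start of
$\mathcal I_j$, is bounded by a constant. Since $|\hat b_n-b|\le2L$, the
exceptional event contributes a negligible amount to every risk.

Summing \eqref{fit} over the cubes that contain $y$ gives
\[
E_P|\hat b_n(y)-b(y)|\le C\sum_{j\le J}r_j^\beta\le Cr_J^\beta .
\]
Summing its $p$th power over all cubes gives
$\hE\|\hat b_n-b\|_\infty^p\le Cr_0^{-d}r_J^{p\beta}$ for every finite $p$.
For large $p$, Markov's inequality and the Borel--Cantelli lemma under each
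$P$ give the q.s.\ convergence.

For the lower bound, insert the function of Lemma \ref{Lone} in Lemma
\ref{Ltest}, with $N=1$ and $r=T^{-1/(2\beta+D)}$. This yields
\begin{equation}\label{lower}
\mathcal R_n(y)\ge cT^{-\beta/(2\beta+D)},\qquad
\mathcal R_{n,p}\ge cT^{-(\beta+d/p)/(2\beta+D)} .
\end{equation}
The statement on proportional matrices is Lemma \ref{LD}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathcal C_0$ be the set of all cubes of stage $0$. For $j\ge1$, let
$\mathcal C_j$ be the set of cubes of stage $j$ that contain a poor cell of
stage $j-1$. The estimator uses only these cubes. The set $\mathcal C_j$ is
known at the start of $\mathcal I_j$. Hence \eqref{fit} gives, for finite $p$,
\begin{equation}\label{sum}
E_P\|\hat b_n-b\|_p^p\le C\sum_{j=0}^Jr_j^{p\beta+d}E_P\#\mathcal C_j,\qquad
E_P\|\hat b_n-b\|_\infty^p\le C\sum_{j=0}^Jr_j^{p\beta}E_P\#\mathcal C_j .
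\end{equation}
Let $\nu$ be as in Lemma \ref{Lmany}. Since $\#\mathcal C_j\le N_{j-1}$, Lemma
\ref{Lpoor} gives
\[
E_P\#\mathcal C_j\le C(1+J-j)^{2/\nu}\,2^{(J-j)(2\beta+D)/\nu},\qquad j\ge1.
\]
This bound also holds for $j=0$, because
$2^{J(2\beta+D)}\asymp r_0^{-(D-d)}$ and $\nu\le(D-d)/d$.

Define $p^*$ by $p^*\beta+d=(2\beta+D)/\nu$. For $p>p^*$, the first sum in
\eqref{sum} is at most $Cr_J^{p\beta+d}$. For $p\beta>(2\beta+D)/\nu$, the
second is at most $Cr_J^{p\beta}$. Jensen's inequality gives the upper bounds,
and \eqref{lower} gives the lower bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) Put $s_*=\eps/(1-\eps)$. Lemma \ref{Lpoor} gives
\[
r_j^dE_P\#\mathcal C_j\le C(1+j)^{2s_*}2^{-js_*(2\beta+d)} .
\]
If $p<p_*$, the first sum in \eqref{sum} is therefore at most
$Cr_0^{p\beta}$. For the lower bound, use Lemma \ref{Ltest} with $E=\TT^d$,
$r=r_0$, $w=0$ and $\omega=1$.

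(ii) We may assume $p<\infty$. Put $\beta_0=\beta/(2\beta+d)$. Since $p>p_*$,
there is $\gamma\in(\eps,1)$ with $\beta_0(1-\gamma)>\gamma/p$. Take
$R,V,\ell$ from Lemma \ref{Lcascade}, and note that $RV>1$. Let $k$ be the
least integer with
\[
T\le(RV\ell^{-2\beta-d})^k .
\]
The two sides are then comparable, and $k\asymp\log T$. Lemma \ref{Ltest}
applies with $r=\ell^k$, $N=V^k\ell^{-dk}$ and $\omega=R^{-k}$. It gives
\[
T^{\beta_0}\mathcal R_{n,p}\ge c\big((RV)^{\beta_0}V^{1/p}\big)^k
\ge cR^{k(\beta_0(1-\gamma)-\gamma/p)}\ge cT^\eta .
\]

(iii) Here $\eps=d/D$ by Lemma \ref{Leps}, so $s_*=d/(D-d)$. The second bound
in \eqref{poor} is then the first one with $\nu=(D-d)/d$. With this $\nu$, the
proof of Theorem \ref{T2} gives $p^*=p_*$.
\end{proof}

\section{Several lemmas}

Write $U(y,r)$ for the open ball with centre $y$ and radius $r$. An
\emph{occupation measure} is a probability on $\TT^d$ of the form
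\[
\mu(E)=E_P\int_0^\infty e^{-t}\one_E(X_t)\,dt,
\]
with any $P\in\mathcal P$, $b\in\mathcal H$ and $x_0$. We also regard $\mu$ as
a periodic measure on $\R^d$. It has no atoms, by the occupation times formula
for the first coordinate of $X$.

Let $a(x)\in\Sigma$ be the conditional mean of $a_t$ given that $X_t=x$ modulo
$\mathbb Z^d$, under $e^{-t}dt\otimes P$. It\^o's formula gives
\begin{equation}\label{adj}
\int\tfrac12\,a(x):\nabla^2\phi\,d\mu\le\int(\phi+L|\nabla\phi|)\,d\mu
\end{equation}
for nonnegative $\phi\in C^2(\TT^d)$. By periodization, \eqref{adj} holds on
$\R^d$ for nonnegative $\phi\in C^2_c$. By mollification, it holds for
nonnegative $\phi\in C^{1,1}_c$ that are $C^2$ outside one point. All
constants below are uniform in $\mu$.

\begin{lemma}\label{Lball}
For each fixed $R>0$, every occupation measure satisfies
\begin{equation}\label{doubling}
\mu(U(y,r))\ge c(r/s)^D\mu(U(y,s)),\qquad \mu(U(y,r))\ge cr^D,
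\end{equation}
for $0<r\le s\le R$. In the interval case, put $R_0=2+2\sqrt d$ and
\[
\bar\delta(y,s)=\frac1{\mu(U(y,s))}\int_{U(y,s)}\delta(a(x),x-y)\,d\mu(x).
\]
Then, for $r\le1$,
\begin{equation}\label{defect}
\mu(U(y,r))\ge cr^D\exp\Big(c\int_r^{R_0}\bar\delta(y,s)\frac{ds}s\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on
$[2,\infty)$. Put $u=\rho(x-y)/s$, evaluate $q$ and $\delta$ at $(a(x),x-y)$,
and define
\[
\Theta(s)=s^{-D}\int\chi(u)q\,d\mu,\qquad
\phi(x)=\int_u^\infty v\chi(v)\,dv .
\]
We have $\phi\le2\chi(u)$ and $|\nabla\phi|\le C\chi(u)/s$. By \eqref{radial},
\[
s^2a:\nabla^2\phi=-(D\chi(u)+u\chi'(u))q+\chi(u)\delta .
\]
Thus \eqref{adj} gives, on any bounded range of $s$,
\begin{equation}\label{mono}
s\Theta'(s)+s^{-D}\int\chi(u)\delta\,d\mu\le Cs\Theta(s).
\end{equation}
Since $\delta\ge0$, the function $e^{-Cs}\Theta(s)$ is nonincreasing. Also
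\[
c\mu(U(y,cs))\le s^D\Theta(s)\le C\mu(U(y,Cs)).
\]
These facts prove the first part of \eqref{doubling}. The second follows from
$\mu(U(y,R_0))\ge1$.

In the interval case $\rho=|\cdot|$, and \eqref{doubling} gives
$s^D\Theta(s)\asymp\mu(U(y,s))$. Dividing \eqref{mono} by $\Theta$ yields
$-s(\log\Theta)'\ge c\bar\delta(y,s)-Cs$. Integration from $r$ to $R_0$ proves
\eqref{defect}.
\end{proof}

The next lemma improves the sum of $N$ one-point bounds by a power of $N$.
This gain is what removes the logarithm from the sup-norm rate.

\begin{lemma}\label{Lmany}
In the interval case there is $\nu\in(0,(D-d)/d]$ with the following property.
Let $r\le1$, and let $S\subset[0,1]^d$ consist of $N$ points at mutual
distances at least $r$. Then every occupation measure satisfies
\[
\sum_{y\in S}\mu(U(y,r))\ge cN^{1+\nu}r^D .
\]
\end{lemma}

\begin{proof}
Take distinct $y,z\in S$ and $s\le1$. Put $\ell=|y-z|/s$, and let $i\ge1$
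satisfy $2^{i-1}\le1+\ell<2^i$. Then $2^is\le R_0$.

Choose a unit vector $e\perp y-z$. The ball $U(y+se/2,s/4)$ lies in $U(y,s)$
and carries a fixed fraction of its mass, by \eqref{doubling}. Each point $x$
of this ball is at distance at least $s/4$ from the line through $y$ and $z$.
Therefore
\[
\sin\angle(x-y,x-z)\ge\frac{|y-z|\,s/4}{|x-y|\,|x-z|}\ge\frac{\ell}{4(1+\ell)} .
\]
Integrate \eqref{angle} over this ball. Using \eqref{doubling} and
$U(y,s)\subset U(z,2^is)\subset U(y,2^{i+1}s)$, we obtain
\begin{equation}\label{pair}
\frac{\ell^2}{1+\ell^2}\le C\bar\delta(y,s)+C2^{iD}\bar\delta(z,2^is).
\end{equation}

Introduce the smoothed counting function
\[
Z(y,s)=\sum_{z\in S}\big(1+|y-z|^2/s^2\big)^{-D},\qquad y\in S.
\]
Separation and $2D>d$ give $Z(y,r)\le C$, while $Z(y,1)\ge cN$. The sum of
$1/Z(y,s)$ over the points of $S$ in any cube of side $s$ is at most $C$.
Hence
\begin{equation}\label{count}
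\sum_{y\in S\cap U(z,2^is)}\frac1{Z(y,s)}\le C2^{id}.
\end{equation}
With $\ell=|y-z|/s$ as before,
\[
s\,\partial_s\log Z(y,s)=\frac{2D}{Z(y,s)}
\sum_{z\in S}\frac{\ell^2}{1+\ell^2}(1+\ell^2)^{-D}.
\]
Insert \eqref{pair} and sum over $y$. The first term of \eqref{pair}
contributes at most $C\sum_y\bar\delta(y,s)$. For the second, use
$(1+\ell^2)^{-D}\le C4^{-iD}$ and then \eqref{count}. The result is
\[
\sum_{y\in S}s\,\partial_s\log Z(y,s)\le
C\sum_{z\in S}\ \sum_{i\ge0:\,2^is\le R_0}2^{-i(D-d)}\bar\delta(z,2^is).
\]
Integrate over $[r,1]$ against $ds/s$. Since $D>d$,
\[
\log N-C\le\frac CN\sum_{z\in S}\int_r^{R_0}\bar\delta(z,s)\frac{ds}s .
\]
Now \eqref{defect} and Jensen's inequality give the claim for some $\nu>0$,
which we may decrease.
\end{proof}

The following lemma uses the contact-set method of \cite{Mo,NT}.

\begin{lemma}\label{Lset}
In the interval case, $\mu(E)\ge c|E|^{1/\eps}$ for every occupation measure
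$\mu$ and every open set $E\subset\TT^d$.
\end{lemma}

\begin{proof}
\emph{Step 1: a matrix inequality.} For symmetric $H\ge-I$ and $R\ge1$ put
\[
\mathcal J(H,R)=\int_0^R\big(\one_{\{s\ge1\}}\det(I+H/s)-1\big)s^{\eps-1}ds .
\]
We claim that $F(H)\le0$ implies $\mathcal J(H,R)\le0$. Let $H$ have $m$
negative eigenvalues. If $m=0$ then $H=0$, and if $m=d$ the integrand is
nonpositive. Otherwise, let $-t\in[-1,0)$ be the mean of the negative
eigenvalues. The other eigenvalues have mean at most $\kappa_mt$. The
arithmetic--geometric mean inequality gives
$\one_{\{s\ge1\}}\det(I+H/s)\le\Pi_m(s/t)$. By the sign change in Lemma
\ref{Leps}, and since $\eps\le\eps_m$,
\[
\mathcal J(H,R)\le t^\eps\int_0^{R/t}(\Pi_m(s)-1)s^{\eps-1}ds
\le t^\eps\max(0,\mathcal J_m(\eps))=0 .
\]

Now suppose only that $H\ge-I$ and $F(H)\le C$. Then $H$ is bounded. Lowering
its positive eigenvalues by a total of $2F(H)_+/\lambda$ makes $F$
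nonpositive. It changes the determinant by at most $CF(H)_+/s$. Since
$\eps<1$, we conclude that
\begin{equation}\label{matrix}
\mathcal J(H,R)\le CF(H)_+\qquad\text{uniformly in }R.
\end{equation}

\emph{Step 2: a supersolution.} Let $E'\subset E$ be compact and nonempty.
Take a smooth $f$ with $\one_{E'}\le f\le\one_E$, and put
$\omega=\int f\,d\mu$, which is positive by \eqref{doubling}. The uniformly
elliptic Bellman equation
\[
v-F(\nabla^2v)+L|\nabla v|=f
\]
has a periodic solution, of class $C^2$ by the Evans--Krylov theory
\cite{CC,Kr}. Applying \eqref{adj} to $v-\min v$ shows that $\min v\le\omega$.
Thus $u=1+(v-\min v)/\omega$ satisfies
\begin{equation}\label{super}
\min u=1,\qquad F(\nabla^2u)\le u+L|\nabla u|-f/\omega .
\end{equation}

Fix $k$ so large that $\eta=1/(k+2)<\eps$ and that
$w(x)=|x-y|^{-k}-(2\sqrt d)^{-k}$ satisfies $F(\nabla^2w)>w+L|\nabla w|$ for
$0<|x-y|\le2\sqrt d$. For $r\le1$, the maximum principle gives
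\[
u\ge r^kw\min_{\overline{U(y,r)}}u\qquad\text{on }\{r\le|x-y|\le2\sqrt d\}.
\]
Since $u$ takes the value $1$ within distance $\sqrt d$ of $y$,
\begin{equation}\label{growth}
\min_{\overline{U(y,r)}}u\le Cr^{-k}\qquad\text{for every }y.
\end{equation}

\emph{Step 3: contact sets.} For $t\ge1$, let $A_t$ be the set of $x$ such
that
\[
u(z)\ge u(x)+\nabla u(x)\cdot(z-x)-\tfrac t2|z-x|^2
\qquad\text{for all }z\in\R^d .
\]
These sets are closed, periodic and increasing. The function
$\theta(x)=\min\{t\ge1:x\in A_t\}$ is bounded, because $u$ is periodic and
$C^2$.

A point $x$ lies in $A_t$ exactly when it minimizes $u+\frac t2|\cdot-y|^2$
for some $y$, and then $y=x+\nabla u(x)/t$. So the map
$x\mapsto x+\nabla u(x)/t$ takes $A_t$ onto the torus. The area formula gives
\begin{equation}\label{area}
\int_{\TT^d}\big(\one_{\{\theta\le t\}}\det(I+\nabla^2u/t)-1\big)dx\ge0 .
\end{equation}
The minimizing property and \eqref{growth}, with $r=t^{-\eta}$, give
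$u+|\nabla u|^2/(2t)\le Ct^{1-2\eta}$ on $A_t$. By \eqref{super}, the matrix
$H=\nabla^2u/\theta$ therefore satisfies
\begin{equation}\label{H}
H\ge-I,\qquad F(H)\le C\theta^{-\eta}-\frac f{\omega\theta}.
\end{equation}

Multiply \eqref{area} by $t^{\eps-1}$ and integrate over $[1,R]$. A point with
$\theta>R$ contributes $(1-R^\eps)/\eps$. A point with $\theta\le R$
contributes $1/\eps+\theta^\eps\mathcal J(H,R/\theta)$. By \eqref{matrix} and
\eqref{H},
\[
R^\eps|\{\theta>R\}|\le1+C\int_{\TT^d}\theta^{\eps-\eta}dx .
\]
Let $M<\infty$ be the supremum of the left side over $R\ge1$. Since
$|\{\theta>R\}|\le\min(1,MR^{-\eps})$, the right side is at most
$C(1+M^{1-\eta/\eps})$. Hence $M\le C$.

On $E'$, the bounds \eqref{H} force $\theta\ge c/\omega$. Consequently
$|E'|\le C\omega^\eps\le C\mu(E)^\eps$. Let $E'$ exhaust $E$.
\end{proof}

We now pass to the data. Let $\Omega_n$ be the event that
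\[
|X_t-X_{t_{i-1}}|\le\sqrt h\log n
\qquad\text{for all }i\le n\text{ and }t\in[t_{i-1},t_i].
\]
By \eqref{exp}, $\mathbb V(\Omega_n^c)\le Cne^{-c\log^2n}$, which is
negligible. Since $h=\Delta^2/T$ and $\beta\ge1$, we have
$\sqrt h\log n=o(r_0^\beta)=o(r_0)$.

\begin{lemma}\label{Lpoor}
If $A_0$ is large enough, then $N_J=0$ outside an event of negligible
capacity. In the interval case, outside such an event, for all $j\le J$,
\begin{equation}\label{poor}
N_j\le C\big(T_jr_j^{2\beta+D}\big)^{-1/\nu},\qquad
N_j\le Cr_j^{-d}\big(T_jr_j^{2\beta+d}\big)^{-\eps/(1-\eps)} .
\end{equation}
\end{lemma}

\begin{proof}
Suppose that $\mu(E)\ge\omega$ for all occupation measures. Fix $P$ and a time
$s$. For $t\ge s$ put
\[
f_t=\one_E(X_t),\qquad Z_t=e^{-\int_s^tf_u\,du},\qquad
V_t=\int_t^\infty e^{t-u}f_u\,du .
\]
Then $0\le V_t\le1$, $E_P[V_t\mid\mathcal F_t]\ge\omega$, and for almost every
$t$,
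\[
\frac d{dt}\big[Z_t(2-V_t)\big]=-Z_t\big(V_t+f_t(1-V_t)\big)\le-Z_tV_t .
\]
So $g(t)=E_P[Z_t(2-V_t)]$ satisfies $g'\le-\omega g/2$, and
\begin{equation}\label{laplace}
E_P\exp\Big(-\int_{\mathcal I_j}\one_E(X_t)\,dt\Big)\le2e^{-\omega T_j/2}.
\end{equation}

Fix $j$ and write $r=r_j$. Given $N\ge1$ cells, let $E$ be the union of the
concentric open cubes of half their side. Let $\omega(N)$ be a lower bound for
$\mu(E)$ that is valid for all such choices and all $\mu$. Assume that
\begin{equation}\label{enough}
T_j\,\omega(N)\ge6Nr^{-2\beta}.
\end{equation}
If the $N$ cells are poor and $\Omega_n$ occurs, then
$\int_{\mathcal I_j}\one_E(X_t)dt<Nr^{-2\beta}$. By \eqref{laplace}, this has
probability at most $2\exp(-2Nr^{-2\beta})$. There are at most $(k_0/r)^{dN}$
choices of cells. Hence, for large $n$,
\[
\mathbb V(\Omega_n\cap\{N_j\ge N\})\le2\exp(-r_J^{-2\beta}).
\]
This remains negligible after summation over $j$.

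By \eqref{doubling} we may take $\omega(1)=cr^D$. For large $A_0$,
\eqref{enough} then holds with $j=J$ and $N=1$. In the interval case, Lemmas
\ref{Lmany} and \ref{Lset} allow $\omega(N)=cN^{1+\nu}r^D$ and
$\omega(N)=c(Nr^d)^{1/\eps}$. For each of these, take the least $N\ge1$
satisfying \eqref{enough}. The inequality $N_j\le N-1$ gives \eqref{poor}.
\end{proof}

\begin{lemma}\label{Lfit}
On $\Omega_n$, every admissible cube $Q$ of stage $j$ satisfies \eqref{fit}.
Here $\xi_Q\ge0$ and $P(\xi_Q>z\mid\mathcal F_s)\le Ce^{-cz^2}$ for all
$z>0$ and $P\in\mathcal P$, where $s$ is the left end of $\mathcal I_j$.
\end{lemma}

\begin{proof}
It suffices to treat one coordinate. Write $r=r_j$. Let $\pi_0$ be the Taylor
polynomial of $b$ of degree $l$ at the centre $x_Q$ of $Q$. On $\Omega_n$, for
$Y_{i-1}\in Q$,
\[
\frac{X_{t_i}-X_{t_{i-1}}}h
=\pi_0(Y_{i-1})+\frac{B_{t_i}-B_{t_{i-1}}}h+O(r^\beta).
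\]
For cells $\Gamma\subset Q$ and multi-indices $|\alpha|\le l$ put
\[
M_{\Gamma,\alpha}=\sum_{i\in\mathcal D(\Gamma)}
\Big(\frac{Y_{i-1}-x_Q}r\Big)^\alpha(B_{t_i}-B_{t_{i-1}}).
\]
Let $\xi_Q=\max_{\Gamma,\alpha}|M_{\Gamma,\alpha}|/(r^\beta\tau(\Gamma))$ if
$Q$ is admissible, and $\xi_Q=0$ otherwise.

Put $e=\hat\pi_Q-\pi_0$. On at least one cell, $|e|\ge\frac12\sup_Q|e|$
everywhere. The normal equations of \eqref{LS} and the equivalence of norms on
polynomials give
\[
\tfrac14\sup_Q|e|^2\le\sum_\Gamma\frac h{\tau(\Gamma)}
\sum_{i\in\mathcal D(\Gamma)}e(Y_{i-1})^2\le Cr^\beta(1+\xi_Q)\sup_Q|e| .
\]
This proves \eqref{fit}. Each $M_{\Gamma,\alpha}$ is a stochastic integral
over $\mathcal I_j$ with bracket at most $\Lambda\tau(\Gamma)$. Apply
\eqref{exp} conditionally, with parameters $zr^\beta/\Lambda$ and
$zr^{-\beta}/2$. It gives
\[
P\big(|M_{\Gamma,\alpha}|>zr^\beta\tau(\Gamma),\
\tau(\Gamma)\ge r^{-2\beta}\mid\mathcal F_s\big)\le2e^{-z^2/(2\Lambda)} .
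\]
A union bound over $\Gamma$ and $\alpha$ finishes the proof.
\end{proof}

The remaining lemmas give the lower bounds.

\begin{lemma}\label{Ltest}
Let $E\subset\TT^d$ be a union of $N$ cubes of side $r\le1$ with disjoint
interiors. Suppose that $w\in C^2(\TT^d)$ and $\omega>0$ satisfy
\begin{equation}\label{lyap}
F(\nabla^2w)\le\omega-\one_E,\qquad|\nabla w|\le C_0,
\end{equation}
and that $(\omega T+1)r^{2\beta}\le C_1N$. Then
$\mathcal R_{n,p}\ge cr^\beta(Nr^d)^{1/p}$. If $N=1$ and the cube has centre
$y$, then also $\mathcal R_n(y)\ge cr^\beta$. Here $c$ may depend on $C_0$ and
$C_1$.
\end{lemma}

\begin{proof}
Since $\Sigma$ is convex and $\nabla^2w$ is continuous, a partition of unity
gives a smooth $a:\TT^d\to\Sigma$ with
$\frac12a:\nabla^2w\le F(\nabla^2w)+\omega$. Let $x_1,\dots,x_N$ be the
centres of the cubes. Fix $\varphi\in C_c^\infty((-\frac12,\frac12)^d)$ with
$\varphi(0)=1$. For $\iota\in\{0,1\}^N$ define, periodically,
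\[
b_\iota(x)=\kappa r^\beta\sum_{i=1}^N\iota_i\,\varphi\big((x-x_i)/r\big)e_1 .
\]
For a small constant $\kappa$ we have $b_\iota\in\mathcal H$ and
$|b_\iota\cdot\nabla w|\le\frac12\one_E$.

Let $W$ be a standard Brownian motion, and let $P_\iota$ be the law on $[0,T]$
of the solution of
\[
dX=b_\iota(X)dt+a(X)^{1/2}dW,\qquad X_0=x_0 .
\]
The noise $\int a(X)^{1/2}dW$ has its law in $\mathcal P$, so $P_\iota$
belongs to our model. It\^o's formula for $w$ gives
$E_\iota\int_0^T\one_E(X_t)dt\le4\omega T+C$. By Girsanov's theorem,
\[
\mathrm{KL}(P_\iota\|P_0)
=\tfrac12E_\iota\int_0^T(b_\iota^\top a^{-1}b_\iota)(X_t)\,dt
\le C\kappa^2r^{2\beta}(\omega T+1)\le C\kappa^2N .
\]

For $N\ge8$, the Varshamov--Gilbert lemma provides at least $1+2^{N/8}$
vectors, including $0$, at mutual Hamming distances at least $N/8$. Their
drifts are separated by $cr^\beta(Nr^d)^{1/p}$ in $L^p$. For small $\kappa$,
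Fano's inequality bounds the maximal error probability of every test between
them away from zero \cite[Lemma 2.9 and Theorem 2.5]{Ts}. This proves the
bound. For $N<8$, and for the pointwise bound, apply Pinsker's inequality to
the two hypotheses $\iota=0$ and $\iota=(1,\dots,1)$.
\end{proof}

\begin{lemma}\label{Lone}
For any $\Sigma$, any $y$ and all small $r$, there is $w$ satisfying
\eqref{lyap} with $\omega=Cr^D$ and $C_0=C$, where $E$ is the cube of side $r$
centred at $y$.
\end{lemma}

\begin{proof}
For $s=C'r$ with a large constant $C'$, the shell $\{s\le\rho\le2s\}$ contains
a cube of side $r$. So there is $z$ with
$E\subset\{s\le\rho(\cdot-z)\le2s\}$.

Let $\zeta$ be smooth and nondecreasing, zero on $[0,\frac12]$, constant on
$[3,\infty)$, with $\zeta'\ge1$ on $[1,2]$. Let $\chi\ge0$ be smooth and equal
to $1$ near $0$, with $\chi\circ\rho$ supported in $U(0,\frac14)$. Put
\[
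g(t)=s^D\int_t^\infty u^{1-D}\zeta(u/s)\chi(u)\,du,\qquad
w(x)=g(\rho(x-z)),
\]
and extend $w$ periodically. It is constant near $z$, hence $C^2$, and
$|\nabla w|\le Cs$. In \eqref{radial} choose $a$ with $\delta=0$. This gives
\[
2F(\nabla^2w)\le-s^D\rho^{1-D}
\big(s^{-1}\zeta'(\rho/s)\chi(\rho)+\zeta(\rho/s)\chi'(\rho)\big)q
\le Cs^D-c\one_E .
\]
A constant multiple of $w$ has the required properties.
\end{proof}

\begin{lemma}\label{Lcascade}
In the interval case, let $\eps<\gamma<1$. There are $R\ge2$, $\ell\in(0,1)$
and $V\ge R^{-\gamma}$ with the following property. For each $k\ge1$,
\eqref{lyap} can be satisfied with $\omega=R^{-k}$, with $C_0$ independent of
$k$, and with $E$ a union of grid cubes of side $\ell^k$ and total volume
$V^k$.
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale of diagonal matrices.} Choose $m$ with
$\eps_m=\eps$, and choose $\gamma'\in(\eps,\gamma)$. For diagonal $H$ and
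$t>0$ put
\[
\Psi(H,t)=\int_0^\infty\big(1-\one_{\{s\ge t\}}\det(I+H/s)\big)s^{\gamma'-1}ds
=t^{\gamma'}\Psi(H/t,1).
\]
This function is affine in each entry of $H$. It is nondecreasing in $t$ as
long as $H\ge-tI$, and $\Psi(-I,1)>0$. If $H_m$ has $m$ entries $-1$ and $d-m$
entries $\kappa_m$, then $\Psi(H_m,1)=-\mathcal J_m(\gamma')<0$.

Let $\vartheta>1$ be close to $1$, and put $\kappa=\kappa_m/\vartheta^2$.
Start from $(H,t)=(-I,1)$. In round $j\ge1$, first raise $t$ to $\vartheta^j$.
Then replace the entries of $H$, one at a time, by random elements of
$\{-t,\kappa t\}$, preserving their conditional means. Both outcomes have
probabilities bounded below independently of $j$. Freeze $(H,t)$ as soon as
$d-m$ entries are positive.

Every matrix reached in round $j$ satisfies
\[
\operatorname{tr}H^+\le(d-m)\kappa\vartheta^j<Km\vartheta^{j-1}
\le K\operatorname{tr}H^-,
\]
so $F(H)<0$. At freezing, $H/t$ is within $O(\vartheta-1)$ of a matrix $H_m$.
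Hence $\Psi(H,t)<0$ there, provided $\vartheta$ is close enough to $1$.

The process $\Psi(H,t)$ is a submartingale with a positive initial value. On
paths that are unfrozen after round $j$, it is at most
$C\vartheta^{j\gamma'}$. So these paths have probability at least
$c\vartheta^{-j\gamma'}$. With conditional probability at least $c$, all draws
of round $j+1$ are negative. Put $R=\vartheta^{j+1}$ with $j$ large. Then
$R\ge2$, and after round $j+1$ the matrix equals $-RI$ with probability
greater than $R^{-\gamma}$.

\emph{Step 2: realization by Hessians.} We use the standard laminate
construction (compare \cite{CFM}). Start with $\phi=0$ on $(0,1)^d$. Suppose
that $\nabla^2\phi-I=H$ on an open box. Suppose also that the next step takes
$H$ to $H_\pm=H+z_\pm e_ie_i^\top$ with probabilities $p_\pm$, where
$z_-<0<z_+$.

Since $p_+z_++p_-z_-=0$, there is a smooth $1$-periodic $g$ with
$z_-\le g''\le z_+$, such that $g''=z_\pm$ on intervals of lengths arbitrarily
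close to $p_\pm$. Add $M^{-2}\chi(x)g(Mx_i)$ to $\phi$. Here $0\le\chi\le1$ is
smooth, supported in the box, and equal to $1$ on a slightly smaller box. The
new value of $\nabla^2\phi-I$ is within $O(1/M)$ of the segment $[H_-,H_+]$.
On this segment $F\le F(H_+)<0$, so $F(\nabla^2\phi-I)$ stays negative for
large $M$. Moreover, $\nabla^2\phi-I=H_\pm$ on finitely many boxes whose
volume fractions are arbitrarily close to $p_\pm$.

After finitely many steps we obtain $\phi\in C_c^\infty((0,1)^d)$ such that
$F(\nabla^2\phi-I)\le0$ everywhere and $\nabla^2\phi-I=-RI$ on an open set of
volume greater than $R^{-\gamma}$. This set contains a union $E_1$ of closed
grid cubes of side $\ell$, with $1/\ell$ an integer, of volume
$V\ge R^{-\gamma}$.

\emph{Step 3: iteration.} Put $\phi_1=\phi$. On each cube
$x_Q+\ell^k[0,1]^d$ of $E_k$, add $R^k\ell^{2k}\phi((x-x_Q)/\ell^k)$ to
$\phi_k$, and replace the cube by $x_Q+\ell^kE_1$. This defines $\phi_{k+1}$
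and $E_{k+1}$. By induction and the homogeneity of $F$,
\[
F(\nabla^2\phi_k-I)\le0,\qquad
\nabla^2\phi_k-I=-R^kI\ \text{ on }E_k,\qquad |E_k|=V^k .
\]
Also $|\nabla\phi_k|\le CR^k$. Since $F(H+I)\le F(H)+d\Lambda/2$, we have
\[
F(\nabla^2\phi_k)\le\tfrac12d\Lambda\,(1-R^k\one_{E_k}).
\]
Take $E=E_k$ and $w=2\phi_k/(d\Lambda R^k)$.
\end{proof}

\section{An example}

Take the interval case with $d=2$, a Lipschitz drift ($\beta=1$), and the
variance bounds $\underline\sigma^2=0.5$, $\bar\sigma^2=1$ used in \cite{FF}.
Then $D=3$, $\eps=2/3$ and $p_*=8$. Table \ref{tab} compares the classical
rates with those of Section 3.

\begin{table}[ht]
\centering
\caption{Minimax rates for a Lipschitz drift in the plane}\label{tab}
\begin{tabular}{lcc}
\toprule
Loss & Covariance $I$ & Covariance between $0.5I$ and $I$\\
\midrule
$L^p$, $1\le p<8$ & $T^{-1/4}$ & $T^{-1/4}$\\
$L^p$, $8<p<\infty$ & $T^{-1/4}$ & $T^{-(1+2/p)/5}$\\
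Pointwise & $T^{-1/4}$ & $T^{-1/5}$\\
Sup norm & $(\log T/T)^{1/4}$ & $T^{-1/5}$\\
\bottomrule
\end{tabular}
\end{table}

The value $D=3$ has a direct interpretation. Near a point $y$, let the noise
have variance $0.5$ in the direction of $X-y$ and variance $1$ in the
perpendicular direction. For $b=0$, the distance $Z=|X-y|$ then satisfies
\[
dZ_t=\frac{dt}{2Z_t}+\frac1{\sqrt2}\,dW_t .
\]
This is a three-dimensional Bessel process run at half speed. The planar
process thus approaches $y$ as rarely as a Brownian motion in space. Each
constant covariance gives the classical rates, so a simulation over constant
covariances cannot reveal this effect.

For $d=3$, formula \eqref{Jm} gives
\[
\eps=\frac3{2K+1}\quad(K\le4),\qquad
\eps=\frac{K+10-\sqrt{(K+10)^2-96}}{2(K+2)}\quad(K\ge4).
\]
Take $K=5$ and $\beta=1$. Then $D=11$ and $p_*=1.758\ldots$, whereas the two
exponents $\beta/(2\beta+d)$ and $(\beta+d/p)/(2\beta+D)$ cross at $p=15/8$.
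For $p_*<p\le15/8$, Theorem \ref{T3}(ii) shows that the minimax rate is
polynomially slower than both. So the restriction in Theorem \ref{T3}(iii)
cannot simply be dropped.

\section{Conclusion}

For periodic $G$-SDEs with additive nondegenerate noise in dimension $d\ge2$,
the pointwise minimax rate is governed by the effective dimension $D$.
Uncertainty about the scale of the covariance leaves this rate unchanged,
while any uncertainty about its shape costs a power of $T$. In the interval
case we have also found the sup-norm rate and the threshold at which the
classical $L^p$ rate fails.

Some cases remain open. We have not determined the exact order at $p=p_*$, nor
the rates for $p_*<p\le p^*$ when $d\ge4$, or $d=3$ and $K>4$. For general
$\Sigma$ we have not decided whether the sup-norm rate carries a logarithm.
Adaptation to unknown $\beta$ and $\Sigma$, and the extension to dissipative
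drifts and to a $d\langle B\rangle$ term, are also left for further work.

\end{document}
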